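# NESCO: Exact Joint Alignment of Time Series in Polynomial Time and O(N·T^ε) Working Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Related time series are often aligned more reliably together than one pair at a time. Graphical time warping (GTW) does this by penalizing the area between the warping paths of neighboring pairs. For $N$ pairs of length $T$, the published exact solvers, including BILCO, keep at least one number for each of the $\Theta(NT^2)$ nodes of a flow network. We present NEsted Submodular COarsening (NESCO), a deterministic exact algorithm that stores neither the network nor a flow. With read-only input and write-only output, and for every fixed $\varepsilon>0$, it runs in strongly polynomial time and uses $O(N\cdot T^{\varepsilon})$ registers of working memory. This holds for arbitrary real step costs, any neighbor structure and any nonnegative coupling weights. If the indices of neighboring pairs differ by at most $\beta$, then $O(\beta T(NT)^{\varepsilon})$ registers also suffice. For unrestricted neighbors, lowering the factor $N$ to $N^{1-\delta}$ would improve the best known space bound for directed reachability in polynomial time. The gain is in memory only: the time exponent is large and grows as $\varepsilon$ decreases.

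## 1 Introduction

Two recordings of one process rarely run at the same pace, so they must be aligned before they can be compared. Dynamic time warping (DTW) [4] aligns two series of length $T$ by finding a shortest path in a $T\times T$ grid. Hirschberg's technique [12] recovers this path in $O(T)$ memory. Going lower in polynomial time is difficult even for one pair. The best published bound we know of is $T/2^{\Theta(\sqrt{\log T})}$ bits, for polynomially bounded integer costs, due to Kiyomi, Horiyama and Otachi [14] (see also [8]).

In imaging and stereo vision there are many pairs, and nearby pairs have similar warpings. Wang et al. [21] modeled this by GTW and reduced it to a minimum cut in a graph with $|V|=\Theta(NT^2)$ nodes. The BILCO algorithm of Mi et al. [16] finds the cut exactly in $O(|V|^2\sqrt{|E|})$ time and $8|V|+4|E|$ bytes. Recent max-flow algorithms have better time bounds, both for integer capacities [7, 22] and for real capacities [9]. All of them keep at least one number per node, as does the memory-efficient method of [1]. Their memory is therefore $\Omega(NT^2)$, although the series contain only $O(NT)$ samples.

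We use two properties of the problem to avoid this cost. First, the objective is submodular in the heights of the warping paths, and it stays submodular when the heights are specified only coarsely. Second, fixing the $N$ heights at one time splits the problem into an earlier and a later part.

NESCO has one strategy for each property. (a) *Label refinement* finds optimal heights by nesting coarse problems, each with only a few possible values per height. (b) *Checkpointing* applies this search at a few times and evaluates the intervals between them recursively. Checkpointing alone would have to consider $T^{\Omega(N)}$ height vectors. Label refinement removes this exponential dependence without storing a number for each possible height.

For fixed $\varepsilon\in(0,1]$, real costs and nonnegative coupling weights, NESCO outputs optimal paths using $O(N\cdot T^\varepsilon)$ registers and $(2N)^{O(1/\varepsilon^2)}T^{O(1/\varepsilon)}$ operations (Theorem 1). The input is read-only and the output is write-only, so the working memory can be far smaller than either. This reduces the memory of the solvers above by a factor of order at least $T^{2-\varepsilon}$ while keeping exactness and polynomial time. It does not improve their running times.

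## 2 Problem formulation

Let $T\ge2$, $0\le p,q<T$ and $L=p+q\ge1$. A *warping path* goes from $(0,0)$ to $(p,q)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. Each pair $n\in\{1,\dots,N\}$ assigns a real cost to every possible step, and $cost_n(P)$ is the total along $P$. The GTW problem is

$$\min_{P_1,\dots,P_N}\ \sum_{n=1}^N cost_n(P_n)+\sum_{(m,n)\in Neib}\kappa_{mn}\,dist(P_m,P_n).\tag{1}$$

Here $Neib$ is any set of index pairs, $\kappa_{mn}\ge0$, and $dist$ is the area between two paths. The problem in [16] uses a common weight $\kappa$.

**Model.** The input is read-only with random access, and the output is a write-only stream. Step costs are either listed in the input or computed from the samples in constant time. A *register* holds a real number or an integer of $O(\log NT)$ bits. Reals are only added, subtracted and compared. Working memory counts all writable registers.

**Submodularity.** A *box* is a product of finite integer intervals. A function $\phi$ on a box is *submodular* if
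$$\phi(x)+\phi(x')\ge\phi(x\wedge x')+\phi(x\vee x'),$$
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Set functions are the case of the box $\{0,1\}^k$. Taking sums and fixing coordinates preserve submodularity. The *spread* of a function is its maximum minus its minimum.

**Heights.** Give the point $(i,j)$ the *time* $i+j$ and the *height* $j-i$. At each time $t=0,\dots,L$, a warping path has an integer height in $\Lambda=\{-(T-1),\dots,T-1\}$. We call the elements of $\Lambda$ *labels*. Let $x_t\in\Lambda^N$ collect the heights of the $N$ paths. The entries of $x_0$ are fixed to $0$, and those of $x_L$ to $q-p$.

Let $\lambda_t(a)=1$ if $a\equiv t\pmod 2$, and $\lambda_t(a)=0$ otherwise. Define
$$Q_t(a,a')=(a-a')^2+1-\lambda_{t-1}(a)-\lambda_t(a').$$
If a grid step starts at time $t-1$ and height $a$, and has height $a'$ at time $t$, let $c_{n,t}(a,a')$ be its cost in pair $n$. Otherwise let $c_{n,t}(a,a')=0$. Put $C=1+\max|c_{n,t}|$ and $M=5NLC$, and set
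$$g_t(x,x')=\sum_n\big[2c_{n,t}(x_n,x'_n)+MQ_t(x_n,x'_n)\big]+\sum_{(m,n)\in Neib}\kappa_{mn}|x'_m-x'_n|.$$

**Lemma 1:** Every summand of $g_t$ is submodular. The absolute values of the summands add up to at most $\Gamma=N(2C+4T^2M)+2T\sum\kappa_{mn}$. The minimizers of
$$\sum_{t=1}^L g_t(x_{t-1},x_t)\tag{2}$$
are exactly the height sequences of the optimal solutions of (1).

## 3 Method

Sections 3.1 and 3.2 describe the two strategies, and Section 3.3 combines them. Sections 3.4 and 3.5 discuss time and memory. Proofs are given in the supplementary. Throughout, $b\ge2$ is an integer branching parameter.

### 3.1 Label refinement

#### 3.1.1 Blocks of labels preserve submodularity

Let $\phi$ be submodular on a box $B$. Divide each side of $B$ into at most $b$ consecutive blocks. A vector $a$ of block indices selects a smaller box $B_a$, and we define $h(a)=\min_{B_a}\phi$.

**Lemma 2:** Let $\pi$ map $B$ onto another box and preserve $\wedge$ and $\vee$. Then $a\mapsto\min\{\phi(x):\pi(x)=a\}$ is submodular.

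The lemma applies to the map from labels to block indices, so $h$ is submodular. It also applies to the map that discards some coordinates. Partial minimization goes back to Topkis [20], and minimization over the blocks of a lattice was used by Krokhin and Larose [15].

#### 3.1.2 A coarse problem is a small set function

Number the blocks of each side from $0$, and encode $a$ by the set $\{(i,j):1\le j\le a_i\}$. For a box with $w$ coordinates, the ground set has fewer than $wb$ elements. The encoding turns $\wedge$ and $\vee$ into intersection and union. The following standard extension (compare [19]) handles the sets that encode no vector.

**Lemma 3:** Let $\mathcal D\subseteq2^\Omega$ contain $\emptyset$ and $\Omega$ and be closed under union and intersection. Let $\bar A$ be the smallest member of $\mathcal D$ containing $A$. If $f$ is submodular on $\mathcal D$ with spread at most $R$, then
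$$F(A)=f(\bar A)+R\,|\bar A\setminus A|$$
is submodular on $2^\Omega$. If $A$ minimizes $F$, then $\bar A$ minimizes $f$ on $\mathcal D$.

#### 3.1.3 The set function can be minimized in linear memory

Classical minimization algorithms [13, 19] store quadratically many numbers, which would put a factor $N^2$ in our bound. We therefore build a subroutine that stores linearly many.

Let $f$ be submodular on $2^\Omega$, with $|\Omega|=k$ and minimum $f^*$. An ordering $v_1,\dots,v_k$ has prefixes $S_0=\emptyset,\dots,S_k=\Omega$ and *greedy vector* $y(v_i)=f(S_i)-f(S_{i-1})$. Write $y(X)=\sum_{v\in X}y(v)$. Edmonds [11] proved that
$$y(X)\le f(X)-f(\emptyset)\quad\text{for all }X,\text{ with equality on the prefixes.}\tag{3}$$

The next three lemmas give an approximation algorithm, a way to reduce the spread, and an exact algorithm. Register counts exclude the memory used inside one evaluation of $f$.

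**Lemma 4:** If $f$ has spread at most $R$, then for any integer $j\ge1$ a set of value at most $f^*+kR/j$ can be found from $j^2$ greedy vectors, using $O(k)$ registers.

**Lemma 5:** Suppose an ordering has greedy vector $y$ with $Y=\sum_v|y(v)|>0$. Then there is a submodular $F$ on $2^\Omega$ such that

- $f^*\le F\le f^*+6k^3Y$;
- $F(X)=f(X)$ whenever either value is at most $f^*+Y$.

Given the ordering, $F$ can be evaluated with $O(k^2)$ evaluations of $f$, $\mathrm{poly}(k)$ other operations and $O(k)$ registers.

**Lemma 6:** A minimizer of $f$ can be found deterministically with $\mathrm{poly}(k)$ evaluations and operations, using $O(k)$ registers. Every stored real is an integer combination of values of $f$ whose absolute coefficients sum to at most $\mathrm{poly}(k)$.

#### 3.1.4 Nesting the coarse problems

A value of $h$ is itself the minimum of a submodular function on a smaller box. We compute it by the same procedure whenever it is needed.

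**Algorithm 1** Refine$(\phi,B)$

1. If $B$ is a single point $x$, return $x$ and $\phi(x)$.
2. Divide each side $I$ into consecutive blocks of $\lceil|I|/b\rceil$ labels, the last possibly shorter.
3. Find a minimizer $a^*$ of $h$ by Lemmas 3 and 6. Obtain each requested value $h(a)$ from Refine$(\phi,B_a)$.
4. Return Refine$(\phi,B_{a^*})$.

**Lemma 7:** Let $B$ have $w\ge1$ coordinates and at most $b^d$ labels per side, with $d\ge1$. Given a bound on the spread of the submodular function $\phi$, Refine finds a minimizer with $(wb)^{O(d)}$ evaluations and operations. It uses $O(wbd)$ registers, plus those of one evaluation.

### 3.2 Checkpointing strategy

Let $D(l,r;x,x')$ be the minimum of $\sum_{t=l+1}^r g_t(x_{t-1},x_t)$ subject to $x_l=x$ and $x_r=x'$.

**Algorithm 2** Solve$(l,r;x,x')$

1. If $r=l+1$, return $g_r(x,x')$.
2. Choose $l=t_0<t_1<\dots<t_J=r$ with gaps $\lceil(r-l)/b\rceil$, the last possibly shorter. Then $2\le J\le b$.
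3. With $z_0=x$ and $z_J=x'$, define
$$\phi(z_1,\dots,z_{J-1})=\sum_{i=1}^J D(t_{i-1},t_i;z_{i-1},z_i).$$
Evaluate its terms one after another by Solve.
4. Minimize $\phi$ by Refine. Return the minimum and the minimizing checkpoints $z_1,\dots,z_{J-1}$.

A companion procedure Report$(l,r;x,x')$ writes the solution. If $r=l+1$, it writes $x'$. Otherwise it obtains the checkpoints from Solve and calls itself on the $J$ intervals from left to right.

**Lemma 8:** Consider any problem of the form (2) with $x_t\in\Lambda^W$, $W\ge1$, fixed ends, submodular $g_t$ and a known bound on $|g_t|$. Suppose $|\Lambda|\le b^d$ and $L\le b^d$, with $d\ge1$. Then Report writes a minimizer using $(Wb)^{O(d^2)}$ operations and evaluations of the $g_t$. It uses $O(Wb^2d^2)$ registers, plus those of one evaluation.

### 3.3 Nested submodular coarsening

NESCO computes $M$ and $\Gamma$ in one scan and then runs Report$(0,L;x_0,x_L)$. It writes the heights of all $N$ paths in time order.

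**Theorem 1:** Consider (1) in the model of Section 2, with real step costs, any $Neib$ and any weights $\kappa_{mn}\ge0$. Let $2\le b\le2T$ and $d=\lceil\log_b 2T\rceil$. NESCO deterministically outputs optimal warping paths using
$$(Nb)^{O(d^2)}\text{ operations}\qquad\text{and}\qquad O(Nb^2d^2)\text{ registers}.$$
In particular, for every $\varepsilon\in(0,1]$, there is a choice of $b$ that gives
$$(2N)^{O(1/\varepsilon^2)}\,T^{O(1/\varepsilon)}\text{ operations}\qquad\text{and}\qquad O(\varepsilon^{-2}N\cdot T^\varepsilon)\text{ registers}.$$
If all costs and weights are integers of magnitude at most $U\ge1$, each register needs only $O(\log NTU)$ bits.

### 3.4 Complexity

There are at most $d$ levels of checkpointing, and each contains at most $d$ levels of refinement. Every refinement level multiplies the work by a polynomial in $Nb$, which explains the exponent $d^2$.

For fixed $\varepsilon$ the depth is constant. The operation count does not depend on the numerical input, and stored reals are small integer combinations of the input numbers and $1$. The algorithm is therefore strongly polynomial.

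### 3.5 Memory usage

Each active refinement stores $O(b)$ numbers for each of fewer than $Nb$ checkpoint heights. Table 1 compares the resulting bounds with earlier ones.

**Table 1:** Exact algorithms for (1).

| Method | Working memory (registers) | Time |
|---|---|---|
| BILCO [16] | $\Theta((N+\lvert Neib\rvert)T^2)$ | $O(\lvert V\rvert^2\sqrt{\lvert E\rvert})$ |
| Max-flow [22], polynomially bounded integer data | $\Omega(NT^2)$ | expected $\tilde O(\lvert E\rvert)$ |
| NESCO, fixed $\varepsilon$ | $O(N\cdot T^\varepsilon)$ | $(2N)^{O(1/\varepsilon^2)}T^{O(1/\varepsilon)}$ |
| NESCO, $b=2$ | $O(N\log^2T)$ | $(2N)^{O(\log^2T)}$ |

## 4 Dependence on the number of pairs

### 4.1 Narrow neighbor structures

In stereo matching, only consecutive rows are neighbors. In a square 4-connected image numbered row by row, the indices of neighbors differ by at most $\sqrt N$. In such cases we can place the checkpoints along the index $n$ instead of the time $t$.

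**Theorem 2:** In the setting of Theorem 1, suppose $|m-n|\le\beta$ for all $(m,n)\in Neib$, where $\beta\in\{1,\dots,N\}$. For every $\varepsilon\in(0,1]$, optimal paths can be output using $(NT)^{O(1/\varepsilon^2)}$ operations and $O(\varepsilon^{-2}\beta T(NT)^\varepsilon)$ registers.

For fixed $\varepsilon$, the better of the two theorems uses $O(\min\{N,\beta T\}(NT)^\varepsilon)$ registers.

### 4.2 Arbitrary neighbor structures

Without a restriction on $Neib$, the factor $N$ meets a known barrier.

**Proposition 1:** Suppose a deterministic polynomial-time algorithm solves (1) in $S(N)$ bits of working memory when $T=2$, $\kappa=2$ and the costs are integers of magnitude $O(N)$. Then directed reachability on $N$ vertices can be decided in polynomial time and $O(S(N)+\log N)$ bits.

The best known space bound for reachability in polynomial time is $N/2^{\Theta(\sqrt{\log N})}$ [3, 8]. Replacing $N$ by $N^{1-\delta}$ in the memory bound of Theorem 1, for any fixed $\delta>0$, would improve it.

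## 5 Conclusion and discussion

Exact joint alignment does not require storing the GTW graph, or even a writable copy of one warping path. With read-only input, $O(T^\varepsilon)$ registers per pair suffice in polynomial time for each fixed $\varepsilon>0$.

The method draws on several earlier ideas.

- Checkpointing descends from Savitch [18] and Hirschberg [12]. Chakraborty and Tewari [6] used a constant-depth recursion for reachability in layered planar graphs.
- Krokhin and Larose [15] used minimization over blocks to prove tractability on fixed lattices. We iterate it on long label ranges to save memory.
- Lemma 4 is dual averaging [17] on the Lovász extension, in the line of the subgradient methods in [5].
- Passing from approximate to exact minimization through implications between elements follows [10, 13]. The pairwise covering bound in Lemma 6 is also used in [2].

NESCO is a theoretical algorithm, and we report no experiments. Our bound for the subroutine of Lemma 6 is $O(k^{26})$ evaluations, so BILCO remains the practical choice when its memory is available. We leave open whether $O(N\cdot T^\varepsilon)$ memory is compatible with a time exponent independent of $\varepsilon$.

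## Supplementary: proofs

We repeatedly use the fact that a nonnegative submodular set function $e$ satisfies
$$e(X\cup X')\le e(X)+e(X'),\qquad e(X\cap X')\le e(X)+e(X').\tag{4}$$

### Proof of Lemma 1

*Valid sequences.* Time $t$ and height $a$ give a grid point when $\lambda_t(a)=1$, and the center of a grid square otherwise. There are three cases.

- If $a=a'$, exactly one of $\lambda_{t-1}(a)$ and $\lambda_t(a')$ is $1$, so $Q_t=0$.
- If $|a-a'|=1$, then $Q_t=0$ when both ends are grid points, and $Q_t=2$ when both are centers.
- If $|a-a'|\ge2$, then $Q_t\ge3$.

Thus $Q_t$ vanishes exactly on horizontal steps, vertical steps and halves of diagonal steps. From a center, the only such move completes the diagonal. A height sequence with the prescribed ends and all $Q_t=0$ is therefore a monotone path from $(0,0)$ to $(p,q)$, and monotonicity keeps it inside the grid. Conversely, every warping path has all $Q_t=0$. Its terms $c_{n,t}$ count each step once.

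*Area.* Two paths cannot cross strictly between consecutive times. Such a crossing would require heights $a$ and $a+1$ to be exchanged. Both moves would have to start at grid points, which parity forbids.

Let $\delta_t$ be the height difference of two paths, so $\delta_0=\delta_L=0$. The area between them in the time-height plane is
$$\sum_{t=1}^L\tfrac12\big(|\delta_{t-1}|+|\delta_t|\big)=\sum_{t=1}^L|\delta_t|.$$
The change of coordinates doubles areas. Hence (2) equals twice (1) on valid sequences.

Giving all pairs the same path makes (2) at most $2NLC$. An invalid sequence has value at least $2M-2NLC>2NLC$, so it is never optimal.

*Submodularity.* By telescoping, a function $\psi$ of two integers is submodular if all its mixed differences
$$\psi(a+1,a'+1)+\psi(a,a')-\psi(a+1,a')-\psi(a,a'+1)$$
are nonpositive. They equal $-2$ for $Q_t$, so they are at most $8C-2M\le0$ for $2c_{n,t}+MQ_t$. They are nonpositive for $|a-a'|$ by convexity.

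Finally, $Q_t\le4T^2$ and $|a-a'|\le2T$ give the bound $\Gamma$. ∎

### Proof of Lemma 2

Call the new function $h$. Let $x$ and $x'$ attain $h(a)$ and $h(a')$. Then $\pi(x\wedge x')=a\wedge a'$ and $\pi(x\vee x')=a\vee a'$. Hence
$$h(a)+h(a')=\phi(x)+\phi(x')\ge\phi(x\wedge x')+\phi(x\vee x')\ge h(a\wedge a')+h(a\vee a').\qquad∎$$

### Proof of Lemma 3

On $\mathcal D$, the function $G(X)=f(X)+R|X|$ is submodular and nondecreasing. We have $\overline{A\cup A'}=\bar A\cup\bar A'$ and $\overline{A\cap A'}\subseteq\bar A\cap\bar A'$. It follows that $A\mapsto G(\bar A)$ is submodular, and so is $F(A)=G(\bar A)-R|A|$.

The last claim holds because $F(A)\ge f(\bar A)$, with equality on $\mathcal D$. ∎

### Proof of Lemma 4

Assume $f(\emptyset)=0$ and $R>0$. Start with $z=0\in\mathbb R^\Omega$ and repeat the following $j^2$ times. Sort $\Omega$ by nondecreasing $z$, evaluate all prefixes, and add the greedy vector $y$ to $z$. Return the best prefix seen in any round, and call its value $\mu$. This uses $O(k)$ registers.

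For the analysis, let $\eta=1/(Rj)$ and
$$\psi(a)=\min_{0\le\rho\le1}\Big(a\rho+\frac{\rho^2}{2\eta}\Big),\qquad\Psi(z)=\sum_v\psi(z_v).$$
The minimizing $\rho(a)$ is $-\eta a$ clipped to $[0,1]$. It equals $\psi'(a)$, and it is nonincreasing and $\eta$-Lipschitz. Since $|y(v)|\le R$,
$$\Psi(z+y)\ge\Psi(z)+\sum_v\rho(z_v)y(v)-\tfrac12\eta kR^2.$$

Along the sorted order, write $\rho_i=\rho(z_{v_i})$, and set $\rho_0=1$ and $\rho_{k+1}=0$. The middle sum equals $\sum_{i=0}^k(\rho_i-\rho_{i+1})f(S_i)$. This is a convex combination of prefix values, so it is at least $\mu$. As $\Psi(0)=0$, the final $z$ satisfies
$$\Psi(z)\ge j^2\big(\mu-\tfrac12\eta kR^2\big).$$

Now let $X^*$ minimize $f$. Taking $\rho=1$ on $X^*$ and $\rho=0$ elsewhere, and applying (3), gives
$$\Psi(z)\le z(X^*)+\frac{k}{2\eta}\le j^2f^*+\frac{k}{2\eta}.$$
The two bounds yield $\mu-f^*\le kR/j$. ∎

### Proof of Lemma 5

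Put $s(X)=f(X)-f(\emptyset)-y(X)$. By (3), $s$ is nonnegative and vanishes on the prefixes. It is also submodular.

For each $v_i$, construct a set $K(v_i)$ as follows. Start with $Z=S_i$. For $j=i-1,\dots,1$, delete $v_j$ from $Z$ if $s(Z\setminus\{v_j\})\le s(Z)+2Y$. Let $K(v_i)$ be the final $Z$. Then $v_i\in K(v_i)$ and $s(K(v_i))\le2kY$.

*Claim: if $v_i\in X$ and $s(X)\le2Y$, then $K(v_i)\subseteq X$.*

Suppose not, and let $v_j$ be the element of $K(v_i)\setminus X$ with the largest index. Consider $Z$ at the moment when $v_j$ was examined. The set $X'=X\cup S_{j-1}$ contains $Z\setminus\{v_j\}$ and omits $v_j$. Since $v_j$ was kept, submodularity gives
$$s(X'\cup\{v_j\})-s(X')\le s(Z)-s(Z\setminus\{v_j\})<-2Y.$$
Thus $s(X')>2Y$. But (4) gives $s(X')\le s(X)+s(S_{j-1})\le2Y$. This contradiction proves the claim.

Let $\mathcal D$ consist of the sets $X$ such that $K(v)\subseteq X$ for every $v\in X$. It contains $\emptyset$ and $\Omega$ and is closed under union and intersection.

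If $f(X)\le f^*+Y$, then $s(X)\le2Y$, because $f^*\le f(\emptyset)$ and $|y(X)|\le Y$. By the claim, every such $X$ lies in $\mathcal D$.

Each $X\in\mathcal D$ is a union of at most $k$ sets $K(v)$, so $s(X)\le2k^2Y$ by (4). For a minimizer $X^*$ of $f$, we get
$$f(X)-f^*=s(X)-s(X^*)+y(X)-y(X^*)\le3k^2Y.$$

Apply Lemma 3 to $f$ on $\mathcal D$ with $R=3k^2Y$. The resulting $F$ lies between $f^*$ and $f^*+(k+1)R\le f^*+6k^3Y$. It equals $f$ on $\mathcal D$. Outside $\mathcal D$, both $F$ and $f$ exceed $f^*+Y$. This proves the two stated properties.

To compute $\bar A$, mark the elements of $A$. Process each marked element $v$ once, by recomputing $K(v)$ and marking its members. This takes $O(k^2)$ evaluations and $O(k)$ registers. ∎

### Proof of Lemma 6

Write $e=f-f^*$. A *test* is a family of sets of one of the forms
$$\{X:u\in X\},\qquad\{X:v\notin X\},\qquad\{X:u\in X,\ v\notin X\}\quad(u\ne v).$$
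There are $k(k+1)$ tests. For a test $\mathcal T$, let $\gamma(\mathcal T)=\min_{X\in\mathcal T}e(X)$. Every set $S$ satisfies the covering bound
$$\max_{\mathcal T\ni S}\gamma(\mathcal T)\ \le\ e(S)\ \le\ k^2\max_{\mathcal T\ni S}\gamma(\mathcal T).\tag{5}$$

The left inequality is immediate. For the right one, first let $\emptyset\ne S\ne\Omega$. For $u\in S$ and $v\notin S$, let $X_{uv}$ minimize $e$ on the corresponding test. Then $S=\bigcup_{u\in S}\bigcap_{v\notin S}X_{uv}$, and (4) applies. For $S=\Omega$, take the union of minimizers of the tests of the first form. For $S=\emptyset$, take the intersection of minimizers of the tests of the second form.

*One phase.* The algorithm keeps an ordering of the current ground set, initially arbitrary. Below, $k$ denotes the current size. Compute the greedy vector $y$ and $Y=\sum_v|y(v)|$. If $Y=0$, then $\emptyset$ is a minimizer by (3), and we stop.

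Otherwise take $F$ from Lemma 5, and put $\theta=Y/(4k^5)$. With $j=24k^9$, Lemma 4 minimizes $F$ to within $\theta$. The same holds on any test, since restricting to a test only fixes coordinates.

First obtain a value $\mu\in[f^*,f^*+\theta]$ from the unrestricted problem. Then go through the tests one at a time. For each, obtain a set $X_{\mathcal T}\in\mathcal T$ within $\theta$ of the minimum of $F$ on $\mathcal T$. *Accept* this set if $F(X_{\mathcal T})\le\mu+\theta$. The comparison is made after multiplying by $4k^5$, so no division is needed. By Lemma 5:

- If $\mathcal T$ contains a minimizer of $f$, then $X_{\mathcal T}$ is accepted.
- Every accepted set $X$ has $e(X)\le2\theta$, since $2\theta\le Y$.

We do not store the accepted sets. We store only their union, their intersection and an ordered partition of $\Omega$, initially with one part. An accepted set $X$ replaces each part $P$ by $P\cap X$ followed by $P\setminus X$, and empty parts are dropped. After all tests, apply the first case that holds.

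1. Some $u$ lies in no accepted set. Then no minimizer contains $u$, and we delete it.
2. Some $u$ lies in every accepted set. Then every minimizer contains $u$. We fix it inside the solution and remove it from the ground set.
3. Two elements lie in the same part. Then no minimizer separates them, and we merge them into one element.
4. Otherwise the partition is an ordering, which we use in the next phase.

Cases 1–3 preserve submodularity and the minimum value, and they reduce $k$. They are recorded in one array indexed by the original elements. We then continue from any ordering, and stop if $k=0$.

*Number of phases.* For an ordering, let $\Delta=\max_i e(S_i)$. Since $y(v_i)=e(S_i)-e(S_{i-1})$, we have $Y\le k\Delta$. In particular $\Delta>0$ whenever $Y>0$.

Consider case 4. Every element lies in some accepted set and outside some other. Moreover, if $u$ precedes $v$ in the new ordering, the accepted set that separated them contains $u$ and omits $v$. So every test containing a new prefix also contains an accepted set. By (5), the new ordering has
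$$\Delta'\le2k^2\theta\le\frac{\Delta}{2k^2}.$$

Applying (5) to a prefix that attains $\Delta$ shows that some test has $\gamma(\mathcal T)\in[\Delta/k^2,\Delta]$. While the ground set is unchanged, the numbers $\gamma(\mathcal T)$ are fixed, and these intervals are disjoint for different phases. Thus at most $k(k+1)$ phases with $Y>0$ occur on one ground set. In terms of the original size $k$, there are $O(k^3)$ phases in total.

*Resources.* A phase calls Lemma 4 $O(k^2)$ times. Each call computes $O(k^{18})$ greedy vectors of $F$, and each vector costs $O(k^3)$ evaluations of $f$. The total is $O(k^{26})$ evaluations and polynomially many other operations. Only a constant number of arrays of length $O(k)$ are active at any time.

No real number is carried from one phase to the next. The entries of $y$, the number $Y$, the values of $s$ and $F$, and the sums in Lemma 4 are integer combinations of values of $f$ with polynomially bounded coefficient sums. ∎

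### Proof of Lemma 7

The function $h$ is submodular by Lemma 2, and its spread is at most that of $\phi$. Its encoding in Section 3.1.2 satisfies the hypotheses of Lemma 3. The closure of a set is found by taking the largest index present in each coordinate.

By induction on the side length, the recursive calls return exact values of $h$. Lemmas 3 and 6 then find a minimizer $a^*$, and $B_{a^*}$ contains a minimizer of $\phi$.

A side with at most $b^i$ labels has blocks with at most $b^{i-1}$ labels. Hence the recursion has at most $d$ nontrivial levels. Each call makes $(wb)^{O(1)}$ recursive calls, one at a time, and performs $(wb)^{O(1)}$ other operations. It holds $O(wb)$ registers. Multiplying the call counts and adding the register counts over the levels gives the bounds. ∎

### Proof of Lemma 8

Once the checkpoints are fixed, the intervals between them share no free variables. So $\phi$ in Algorithm 2 is the minimum of $\sum_{t=l+1}^r g_t$ over all variables other than the checkpoints. By Lemma 2 it is submodular, and its minimum is $D(l,r;x,x')$. Its spread is at most $2L$ times the given bound on $|g_t|$. Induction on $r-l$ and Lemma 7 show that Solve is correct.

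An interval of length at most $b^i$ is split into intervals of length at most $b^{i-1}$, so there are at most $d$ nontrivial levels. At each level, Refine works on fewer than $Wb$ coordinates. It therefore uses $O(Wb^2d)$ registers and $(Wb)^{O(d)}$ evaluations of $\phi$ and other operations. Each evaluation makes at most $b$ successive calls to Solve. Over $d$ levels, this gives $(Wb)^{O(d^2)}$ operations and evaluations, and $O(Wb^2d^2)$ registers.

Report concatenates optimal solutions between optimal checkpoints, so its output is optimal. It is called at most $2L\le2b^d$ times. Its stack has depth at most $d+1$, with $O(Wb)$ registers per level. Both costs fit within the stated bounds. ∎

### Proof of Theorem 1

By Lemma 1, it suffices to minimize (2). We have $|\Lambda|,L\le2T\le b^d$, so Lemma 8 applies with $W=N$.

One evaluation of $g_t$ takes $O(N^2\log T)$ operations and $O(1)$ further registers, since multiplication by an integer can be done by doubling. The initial scan takes $O(NT^2+N^2)$ operations. Both costs are $(Nb)^{O(d)}$, which proves the first pair of bounds.

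Now take $b=\lceil(2T)^{\varepsilon/2}\rceil$. Then $2\le b\le2T$, $b\le2(2T)^{\varepsilon/2}$ and $d\le\lceil2/\varepsilon\rceil\le3/\varepsilon$. Substitution gives the second pair of bounds.

It remains to bound the sizes of the numbers. Every value returned by Solve or Refine is a sum of at most $L$ values of the $g_t$ at actual label vectors. Magnitudes therefore do not grow with the recursion depth. Each call to Lemma 6 has at most $Nb^2\le4NT^2$ elements, and its oracle values are such sums plus at most $Nb^2$ copies of $2L\Gamma$.

By Lemma 6, every stored real is thus an integer combination of the step costs, the weights and $1$, with absolute coefficient sum $(NT)^{O(1)}$. All counters are polynomially bounded as well. For integer data of magnitude at most $U$, each register needs $O(\log NTU)$ bits. ∎

### Proof of Theorem 2

If $L=1$, there is only one warping path. Otherwise, divide the pairs into $\lceil N/\beta\rceil$ groups of $\beta$ consecutive indices, padding the last group with unused variables. Collect the free heights of each group into one vector with $W=\beta(L-1)$ coordinates. Add a fixed dummy vector at each end of this sequence.

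Every summand in Lemma 1 involves one group or two consecutive groups. Assign it to the last group that it involves. This rewrites (2) as a problem of the same form, of length at most $N+1$. By Lemma 1, its terms are submodular and bounded in absolute value by $L\Gamma$. Each can be evaluated in polynomial time with $O(1)$ further registers.

Apply Lemma 8 with $b=\lceil(2NT)^{\varepsilon/2}\rceil$ and $d=\lceil\log_b2NT\rceil\le3/\varepsilon$. It writes the optimal paths group by group within the stated bounds. ∎

### Proof of Proposition 1

Take a loopless digraph on $N$ vertices with distinct vertices $\sigma$ and $\tau$. Use one pair per vertex, with $p=q=1$. Each pair has three paths, identified by the height $x_n\in\{-1,0,1\}$ at time $1$. The area between two paths is $|x_m-x_n|/2$. List each pair of adjacent vertices once in $Neib$, with $\kappa=2$.

Call an arc *one-way* if its reverse is absent. Let $\delta_n$ be the number of one-way arcs leaving $n$ minus the number entering it. Give path $x_n$ the cost $\delta_nx_n$, charged to its first step. Add $1-x_\sigma$ to the cost at $\sigma$, and $1+x_\tau$ to the cost at $\tau$. Objective (1) becomes
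$$(1-x_\sigma)+(1+x_\tau)+\sum_{\text{one-way }(u,v)}\big(|x_u-x_v|+x_u-x_v\big)+\sum_{\text{two-way }\{u,v\}}|x_u-x_v|.$$

All terms are nonnegative. The sum vanishes exactly when $x_\sigma=1$, $x_\tau=-1$ and $x$ is nondecreasing along every arc. Such an $x$ cannot exist if $\tau$ is reachable from $\sigma$. Otherwise one is obtained by setting $x=1$ on the vertices reachable from $\sigma$, and $x=-1$ elsewhere.

Each entry of this instance can be computed from the digraph in logarithmic space. Any entry of the optimal $x$ can be read by rerunning the assumed algorithm. We can therefore check the conditions above in polynomial time and $O(S(N)+\log N)$ bits. ∎
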